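# The best geometric rate for nonadaptive linear reductions of light-tailed M/G/1-type Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how accurately the stationary distribution of an M/G/1-type Markov chain can be computed after each of its two block sequences is reduced to $N$ linear combinations, with scalar weights fixed in advance. Level-increment truncation is one such reduction. For light-tailed increments with decay parameter $r>1$, Ouchi and Masuyama showed, under regularity assumptions, that its level-wise error has geometric rate $r$. We prove that, for chains with $M\ge2$ phases, the supremum of the level-wise rates of all such reductions is a number $\rho_M(r)>r$. Its logarithm is the conformal modulus of the ring between the Karpelevič region of order $M$ and the circle of radius $r$. The lower bound holds for infinitely many $N$ on a single chain satisfying all of their assumptions. We also determine $\log\rho_M(r)$ up to absolute constants. The possible saving over truncation is unbounded as $M^3\log r\to0$ and disappears as $M^3\log r\to\infty$. In total variation, no rate above $r$ is attainable on this class, even with adaptive weights.

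## 1 Introduction

This paper considers the limits of finite approximations to M/G/1-type Markov chains. Such a chain $\{(X_\nu,J_\nu)\}$ has $M_0$ phases in level $0$, has $M$ phases in every other level, and has transition matrix

$$
P=\begin{pmatrix}
B_0&B_1&B_2&B_3&\cdots\\
B_{-1}&A_0&A_1&A_2&\cdots\\
O&A_{-1}&A_0&A_1&\cdots\\
O&O&A_{-1}&A_0&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
$$

Let $e$ be a column vector of ones. We use the usual stability condition and a light-tail condition.

**Assumption 1.1.** The matrices $P$ and $A=\sum_{n\ge-1}A_n$ are irreducible and stochastic, and $\sum_{n\ge1}nB_ne$ is finite. The drift $\sigma=\varpi m_A$ is negative, where $\varpi$ is the stationary vector of $A$ and $m_A=\sum_{n\ge-1}nA_ne$.

**Assumption 1.2.** The smaller of the radii of convergence of

$$
\widehat A(z)=\sum_{n\ge-1}A_nz^{n+1},\qquad \widehat B(z)=\sum_{n\ge1}B_nz^{n-1}
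$$

is a finite number $r>1$.

Under Assumption 1.1, $P$ is positive recurrent [4, Chapter XI, Proposition 3.1]. We write its stationary distribution level by level as $\pi=(\pi_0,\pi_1,\dots)$. Let $G$ be the matrix of phase transition probabilities for the first passage from level $\ell+1$ to level $\ell\ge1$. It is stochastic [5, Theorem 2.3.1] and has a unique stationary vector [6, Proposition 2.1].

Ramaswami's recursion [7] expresses $\pi$ through $G$ and infinitely many blocks, so an implementation must first make the input finite. The *level-increment (LI) truncation* does this by changing every increment larger than $N$ into $N$. Ouchi and Masuyama [1] analyzed the resulting distribution $\pi^{(N)}$ under one more assumption.

**Assumption 1.3.** The closed class of $G$ is aperiodic. There is a function $f$ with $f(N)/f(N-1)\to1$ such that the vectors

$$
\frac{r^N}{f(N)}\sum_{n>N}(n-N-1)A_ne,\qquad \frac{r^N}{f(N)}\sum_{n>N}(n-N-1)B_ne
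$$

converge to finite limits $c_A$ and $c_B$, not both zero.

Under Assumptions 1.1–1.3, they proved that, for every level $k$,

$$
\lim_{N\to\infty}\frac{\pi^{(N)}_k-\pi_k}{r^{-N}f(N)}
=\frac{r\left(\pi_0c_B+\sum_{\ell\ge1}\pi_\ell c_A\right)}{-\sigma}\,\pi_k. \tag{1.1}
$$

The long-tailed case is studied in [2, 3]. These works concern one fixed approximation. They leave open whether the rate $r$ in (1.1) is a feature of LI truncation or the price of keeping only about $N$ blocks. Other ways of choosing the blocks are available. For example, one can keep moments, or values of $\widehat A$ at roots of unity as in evaluation–interpolation algorithms [8].

The main contribution of this paper is to find the best level-wise rate among all methods that keep $N$ linear combinations of each block sequence, with weights chosen before the chain is seen. The subsequent computation is unrestricted. The answer is determined by the Karpelevič region [10], the set of all eigenvalues of stochastic matrices of order $M$. For $M=2$ and $r=1.01$, the best rate is about $1.51$. For large $M$, LI truncation is nearly optimal unless $\log r$ is of order $M^{-3}$ or less.

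Several ingredients come from earlier work. The role of the eigenvalues of $G$ is familiar from transform methods [9]. The description of optimal approximation of analytic functions by Blaschke products and condenser capacity is classical; see Widom [13] and Fisher and Micchelli [14]. We use the boundary equation of the Karpelevič region due to Kirkland, Laffey and Šmigoc [11]. Verbeken and Ginis [12] give a uniform asymptotic formula for the gap between that boundary and the unit circle. To our knowledge, the optimal rate for M/G/1-type chains and the uniform estimate of the associated modulus are new.

The paper has two further sections. Section 2 states the results, and Section 3 discusses their scope. The longer proofs are in the appendices.

## 2 Main results

Section 2.1 defines the approximation methods and the number $\rho_M(r)$. Section 2.2 gives the main theorem and its consequences.

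### 2.1 Basic definitions and assumptions

For a row vector, $\|\cdot\|$ is the sum of the absolute values of its entries; for a matrix, it is the largest such sum over the rows. Let $D_s=\{z\in\mathbb C:|z|<s\}$. Fix $M\ge2$ and $r>1$. Let $\mathcal C(M,r)$ be the class of chains satisfying Assumptions 1.1 and 1.2 with these parameters, and let $\mathcal C^*(M,r)$ be the subclass that also satisfies Assumption 1.3.

**Definition 2.1.** A *reduction scheme* specifies, for each $N$, real weights $w_{j,n}$ and $w'_{j,n}$ ($1\le j\le N$) and an arbitrary map. The map takes the data

$$
B_{-1},\quad B_0,\qquad \sum_{n\ge-1}w_{j,n}A_n,\quad \sum_{n\ge1}w'_{j,n}B_n\quad(1\le j\le N) \tag{2.1}
$$

to an estimate $\widehat\pi^{(N)}=(\widehat\pi^{(N)}_0,\widehat\pi^{(N)}_1,\dots)$. Each weight sequence must be $O(s^n)$ for some $s<r$, so that the sums converge. The weights may depend on $M$, $r$ and $N$, but not on the chain.

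An *adaptive scheme* is defined in the same way, except that the weights of each sum may depend on the data already obtained.

**Remark 2.1.** LI truncation at $N$ uses $N+2$ sums from each sequence at most. Moments, and the real and imaginary parts of values of $\widehat A$ and $\widehat B$ at prescribed points of $D_r$, also have the form (2.1).

We call $\gamma>1$ *attainable* on a class if some reduction scheme satisfies

$$
\|\widehat\pi^{(N)}_k-\pi_k\|=O(\gamma^{-N})
$$

for every chain in the class and every $k$. The implied constant may depend on the chain and on $k$. By (1.1), LI truncation attains every $\gamma<r$ on $\mathcal C^*(M,r)$, and no $\gamma>r$.

Let $\Theta_M$ be the Karpelevič region. It is compact, symmetric about the real axis and star-shaped about $0$. It contains $[-1,1]$ and is a proper subset of the closed unit disc. Hence there is a unique number $\rho_M(r)$ for which a conformal map

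$$
\psi:D_r\setminus\Theta_M\longrightarrow\{w:1<|w|<\rho_M(r)\}
$$

exists. We take $\psi$ so that $|\psi|\to1$ at $\Theta_M$. Strict monotonicity of the modulus of a ring gives $r<\rho_M(r)<\infty$.

### 2.2 The main theorem and its corollaries

We first identify the best rate. We then compute it for two phases and estimate it for all $M$. The last result concerns the total-variation error.

**Theorem 2.1.** *Let $M\ge2$ and $r>1$.*

*(i) Every $\gamma\in(1,\rho_M(r))$ is attainable on $\mathcal C(M,r)$. The estimate can be taken to be a stationary distribution of an M/G/1-type stochastic matrix with only finitely many nonzero blocks $A'_n$ and $B'_n$.*

*(ii) For every $\gamma>\rho_M(r)$ and every reduction scheme, there is a chain in $\mathcal C^*(M,r)$ such that*

$$
\limsup_{N\to\infty}\gamma^N\|\widehat\pi^{(N)}_k-\pi_k\|=\infty\qquad\text{for all }k\ge0.
$$

*Proof.* See Appendix A. ∎

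Thus $\rho_M(r)$ is the supremum of the attainable rates on both $\mathcal C(M,r)$ and $\mathcal C^*(M,r)$. The first corollary gives it explicitly for two phases.

**Corollary 2.1.** *Let $K(t)$ be the complete elliptic integral of the first kind with modulus $t$. For $M=2$, the supremum of the attainable rates satisfies*

$$
\log\rho_2(r)=\frac{\pi}{4}\,\frac{K(\sqrt{1-r^{-4}})}{K(r^{-2})}. \tag{2.2}
$$

*In particular, $\log\rho_2(r)\sim\pi^2/\{4\log(1/\log r)\}$ as $r\downarrow1$, and $\rho_2(r)\sim2r$ as $r\to\infty$.*

*Proof.* We have $\Theta_2=[-1,1]$. The map $z\mapsto(z/r)^2$ is an unbranched double covering from $D_r\setminus[-1,1]$ onto the Grötzsch ring $D_1\setminus[0,t]$ with $t=r^{-2}$. That ring has modulus $\frac\pi2K(\sqrt{1-t^2})/K(t)$ [16, Chapter II], and a double covering halves the modulus. The asymptotics follow from $K(0)=\pi/2$ and $K(\sqrt{1-t^2})=\log(4/t)+o(1)$ as $t\downarrow0$. ∎

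For general $M$, the relevant parameter is $\tau=M^3\log r$.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $M\ge2$ and $r>1$,*

$$
C^{-1}M^3\log\Big(1+\frac1\tau\Big)\le\frac1{\log\rho_M(r)}\le CM^3\log\Big(1+\frac1\tau\Big) \tag{2.3}
$$

*and*

$$
0<1-\frac{\log r}{\log\rho_M(r)}\le\frac{C}{\sqrt\tau}. \tag{2.4}
$$

*Proof.* See Appendix B. ∎

An error of order $\gamma^{-N}$ falls below a small tolerance $\varepsilon$ when $N$ is about $\log(1/\varepsilon)/\log\gamma$. Hence

$$
S_M(r)=\frac{\log\rho_M(r)}{\log r}
$$

is the best asymptotic factor by which a reduction scheme can lower the number of blocks used by LI truncation. For example, (2.2) gives $S_2(1.01)\approx41$. The second corollary locates the transition.

**Corollary 2.2.** *Along any sequence of pairs $(M,r)$ with $M\ge2$ and $r>1$, we have $S_M(r)\to\infty$ if and only if $M^3\log r\to0$. If $M^3\log r\to\infty$, then $S_M(r)\to1$.*

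*Proof.* By (2.3), $1/S_M(r)$ lies within constant factors of $\tau\log(1+1/\tau)$. This function increases from $0$ to $1$ on $(0,\infty)$, which proves the first claim. The second follows from (2.4). ∎

The level-wise improvement does not extend to the whole distribution.

**Theorem 2.3.** *Let $M\ge2$ and $\gamma>r>1$. For every reduction scheme, and also for every adaptive scheme, there is a chain in $\mathcal C^*(M,r)$ such that*

$$
\limsup_{N\to\infty}\gamma^N\|\widehat\pi^{(N)}-\pi\|=\infty .
$$

*Proof.* See Appendix C. ∎

## 3 Concluding remarks

Theorem 2.1 shows that the rate $r$ in (1.1) can be raised to any rate below $\rho_M(r)$, and to none above it, by changing the linear combinations that are kept. The improvement is possible because a fixed level depends on the distant blocks only through series evaluated at $G$, whose spectrum lies in $\Theta_M$. The lower bound shows that no smaller part of the plane can be exploited, even when all boundary blocks and the law of the level process are known.

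The results have three restrictions. First, Theorem 2.1(ii) concerns weights fixed in advance. It does not cover a procedure that estimates the spectrum of $G$ and then evaluates $\widehat A$ there. Second, the rates are asymptotic in $N$ for a fixed chain, and the lower bounds are established along a subsequence. Third, we count block sums, not arithmetic operations. The scheme in Appendix A solves a linear program for each matrix entry and may use increments larger than $N$. An efficient and numerically stable implementation remains to be found.

## Appendix A. Proof of Theorem 2.1

Write $\rho=\rho_M(r)$. For $z,\zeta\in D_s$, let

$$
\beta_s(z,\zeta)=\frac{s(z-\zeta)}{s^2-\bar\zeta z},\qquad g_s(z,\zeta)=-\log|\beta_s(z,\zeta)|.
$$

The Green function $g_s$ is nonnegative and symmetric. As $s\to r$, the difference $g_s-g_r$ tends to zero uniformly on compact subsets of $D_r\times D_r$.

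Extend $\log(\rho/|\psi|)$ by the value $\log\rho$ on $\Theta_M$. The resulting function is continuous and superharmonic in $D_r$, harmonic off $\Theta_M$, and tends to zero on $|z|=r$. By the Riesz decomposition [15, Chapter II], there is a measure $\mu$ on $\Theta_M$ such that

$$
\int g_r(z,\zeta)\,\mu(d\zeta)=
\begin{cases}\log(\rho/|\psi(z)|),&z\in D_r\setminus\Theta_M,\\ \log\rho,&z\in\Theta_M.\end{cases} \tag{A.1}
$$

The flux through a level curve of $|\psi|$ is $2\pi$, so $\mu$ is a probability measure. By symmetry, it is invariant under conjugation.

### A.1 Proof of part (i)

We need a difference formula. Like the one for LI truncation in [1, 2], it rests on Poisson's equation. For a matrix series $F(z)=\sum_iF_iz^i$, write $F(G)=\sum_iF_iG^i$.

**Lemma A.1.** *Let $P\in\mathcal C(M,r)$ and $k\ge0$. Let $P'$ be an M/G/1-type stochastic matrix with the same $B_{-1}$ and $B_0$, and let $\pi'$ be any stationary distribution of $P'$. Suppose that*

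$$
\widehat A{}'(z)-\widehat A(z)=z^{k+2}(z-1)F_A(z),\qquad
\widehat B{}'(z)-\widehat B(z)=z^{k}(z-1)F_B(z),
$$

*where $F_A$ and $F_B$ are analytic in a disc $D_s$ with $s>1$. Then*

$$
\|\pi'_k-\pi_k\|\le C\big(\|F_A(G)\|+\|F_B(G)\|\big),
$$

*where $C$ depends only on $P$ and $k$.*

*Proof.* Fix a phase $j$ of level $k$ and a state $x_*$ in level $0$. Let $T_*\ge1$ be the first time at which the chain $P$ visits $x_*$, and put

$$
h(x)=\mathbb E_x\sum_{\nu=0}^{T_*-1}\big[\mathbf 1\{(X_\nu,J_\nu)=(k,j)\}-\pi_{k,j}\big].
$$

The cycle formula gives $h(x_*)=0$. Therefore $h-Ph=\mathbf 1_{(k,j)}-\pi_{k,j}e$.

Let $h_\ell$ be the restriction of $h$ to level $\ell$, and let $m=k+1$. Let $\theta$ be the vector of mean passage times from level $\ell+1$ to level $\ell\ge1$; it is finite and independent of $\ell$. The strong Markov property gives $h_{\ell+1}=Gh_\ell-\pi_{k,j}\theta$ for $\ell\ge m$. Consequently,

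$$
h_{m+i+1}-h_{m+i}=G^id,\qquad i\ge0,\quad d:=h_{m+1}-h_m. \tag{A.2}
$$

Since $G$ has a unique stationary vector, we can write $d=ce+(I-G)y$ for a scalar $c$ and a vector $y$. Summing (A.2) shows that $h(\ell,i)=c\ell+O(1)$.

The level increments of $P'$ have bounded means. Thus $h(X_1,J_1)-h(X_0,J_0)$ is integrable for the stationary chain $P'$. Its mean is zero, as one sees by clipping $h$ at $\pm L$ and applying dominated convergence. It follows that

$$
\pi'_{k,j}-\pi_{k,j}=\pi'(h-Ph)=\pi'(P'-P)h.
$$

By (A.2), the restriction of $(P'-P)h$ to a level $\ell\ge1$ is

$$
\sum_{i\ge0}F_{A,i}\,(h_{\ell+m+i+1}-h_{\ell+m+i})=F_A(G)G^\ell d.
$$

Its restriction to level $0$ is $F_B(G)d$. Since $G$ is stochastic, the lemma follows. ∎

*The scheme.* Fix $\gamma<\rho$, and choose $t\in(1,\rho)$ with $\rho/t>\gamma$. The Jordan curve $\Gamma=\{|\psi|=t\}$ encloses $\Theta_M$. By (A.1), we can choose $s\in(1,r)$ so that $\Gamma\subset D_s$ and

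$$
\min_{z\in\Gamma}\int g_s(z,\zeta)\,\mu(d\zeta)>\log\gamma. \tag{A.3}
$$

For $N\ge4$, choose a multiset $Z_N$ of $N$ points of $\Theta_M$ with the following properties:

- it is invariant under conjugation;
- it contains $1$ at least twice and $0$ at least $\lfloor\sqrt N\rfloor$ times;
- its normalized counting measure tends weakly to $\mu$.

For this, take a sequence whose empirical measures tend to $\mu$, adjoin conjugates, and use the remaining $o(N)$ places for $0$ and $1$.

The data are the values of $\widehat A$ and $\widehat B$ on $Z_N$, with successive derivatives at repeated points. Since the blocks are real, these amount to $N$ real sums from each sequence, with polynomially bounded weights.

For each entry of $\widehat A$ and $\widehat B$, select a series $\sum_nx_nz^n$ with $x_n\ge0$ that has the same data and whose value at $s$ is within $1$ of the infimum over all such series. Richter's theorem [17, Theorem 1.24] says that the integrals of $L$ integrable real functions against a measure are reproduced by a measure with at most $L$ atoms. We may therefore take each selected series to have at most $N+1$ nonzero terms.

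These series, together with $B_{-1}$ and $B_0$, define a matrix $P'$. Matching at $0$ and $1$ shows that $P'$ is stochastic and has the same $A$ and $m_A$ as $P$.

To see that $P'$ has a stationary distribution, choose $y\ge0$ with $(I-A)y=m_A-\sigma e$. The function equal to $\ell+y_i$ at $(\ell,i)$ for $\ell\ge1$, and to zero on level $0$, has drift $\sigma<0$ in levels $\ell\ge2$ and finite drift elsewhere. By Foster's criterion, the finite set formed by levels $0$ and $1$ has finite mean return times. Hence a stationary distribution exists, and the scheme outputs any one of them.

*The error.* The true entries are candidates in the above selection. Thus every entry of $\widehat A{}'-\widehat A$ and $\widehat B{}'-\widehat B$ is bounded in $D_s$ by a constant $C_P$ independent of $N$. Each entry also vanishes on $Z_N$. By the maximum principle, its modulus is at most

$$
C_P\prod_{\zeta\in Z_N}|\beta_s(z,\zeta)|.
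$$

The function $g_s$ is continuous on $\Gamma\times\Theta_M$. Weak convergence and (A.3) therefore bound this expression by $C_P\gamma^{-N}$, uniformly on $\Gamma$, for large $N$.

Fix $k$. Lemma A.1 applies once $\lfloor\sqrt N\rfloor\ge k+2$. Since $\Gamma$ avoids $0$ and $1$, both $F_A$ and $F_B$ are $O(\gamma^{-N})$ on $\Gamma$. The spectrum of $G$ lies in $\Theta_M$, so

$$
F(G)=\frac1{2\pi \mathrm i}\oint_\Gamma F(z)(zI-G)^{-1}dz=O(\gamma^{-N}),\qquad F=F_A,\ F_B.
$$

Lemma A.1 now proves part (i). ∎

### A.2 Proof of part (ii)

For $R>1$, let $H_R$ be the real space of bounded analytic functions on $D_R$ with real Taylor coefficients, with supremum norm $\|\cdot\|_R$. The next lemma adapts the Blaschke-product argument for widths [13, 14] so that it produces one fixed evaluation point.

**Lemma A.2.** *Let $\nu$ be a probability measure on the closed unit disc such that $\int g_R(z,\zeta)\nu(d\zeta)\le L$ for $|z|\le1$. Let $V_j\subset H_R$ be subspaces of codimension at most $n_j$, where $n_j\to\infty$, and let $L'>L$. Then there is a set of positive $\nu$-measure whose points $\lambda$ have the following property. For infinitely many $j$, some $\phi\in V_j$ satisfies*

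$$
|\phi(\lambda)|>\exp(-L'n_j)\,\|\phi\|_R.
$$

*Proof.* Consider the increasing compact sets

$$
E_J=\{\lambda:|\lambda|\le1,\ |\phi(\lambda)|\le\exp(-L'n_j)\|\phi\|_R\ \text{ for all }\phi\in V_j,\ j\ge J\}.
$$

If the claim fails, then $\nu(E_J)\to1$. Fix $E=E_J$ with $L/\nu(E)<L'$. The potential of $\nu$ is bounded, so $\nu$ has no atoms and $E$ is infinite.

Take $j\ge J$ and write $n=n_j$. Choose $\lambda_0,\dots,\lambda_n\in E$ maximizing $\prod_{i<l}|\beta_R(\lambda_i,\lambda_l)|$, and put $b_i(z)=\prod_{l\ne i}\beta_R(z,\lambda_l)$. By maximality, $|b_i|$ attains its maximum over $E$ at $\lambda_i$. Since $g_R\ge0$,

$$
\log|b_i(\lambda_i)|\ge\frac1{\nu(E)}\int_E\log|b_i|\,d\nu\ge-\frac{nL}{\nu(E)}.
$$

The space $V_j+\mathrm iV_j$ has complex codimension at most $n$ among the bounded analytic functions. It therefore contains a function $\phi=\sum_{i=0}^nc_ib_i$ with $\max_i|c_i|=1$. Write $\phi=\phi_1+\mathrm i\phi_2$ with $\phi_1,\phi_2\in V_j$. Both parts have norm at most $\|\phi\|_R\le n+1$.

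Evaluate $\phi$ at a point $\lambda_i$ with $|c_i|=1$. All other $b_l$ vanish there, so

$$
\exp\{-nL/\nu(E)\}\le|\phi(\lambda_i)|\le2(n+1)\exp(-L'n).
$$

This is impossible for large $j$. ∎

*A family of chains.* Given $R>r$, choose $\alpha\in(0,1)$ with $\alpha R>r$ and $1-\alpha<r-1$. Define

$$
c=(1-\alpha)(1-r^{-1}),\qquad \kappa=\frac c{2M},\qquad u=\frac1M(1,\dots,1),\qquad x=(1,-1,0,\dots,0).
$$

Let $T$ be a stochastic matrix of order $M$. For $\eta\in H_R$ with $\eta(0)=0$ and $\|\eta\|_R\le\kappa$, define $P(\eta)$, with $M_0=M$, by

$$
\widehat A(z)=\alpha T+e\Big\{\frac{c\,u}{1-z/r}+\eta(z/\alpha)\,x\Big\},\qquad
B_{-1}=A_{-1},\quad B_0=O,\quad \widehat B(z)=I. \tag{A.4}
$$

By Cauchy's estimate, the coefficient of $z^n$ in $\eta(z/\alpha)$ has modulus at most $\kappa r^{-n}$. Hence every $A_n$ is strictly positive. Moreover,

$$
\widehat A(z)e=a(z)e,\qquad a(z)=\alpha+\frac c{1-z/r},\qquad a(1)=1,\qquad a'(1)=\frac{1-\alpha}{r-1}<1.
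$$

Thus Assumptions 1.1 and 1.2 hold. The matrix $G\ge A_{-1}$ is positive, and $A_ne=cr^{-n-1}e$ for $n\ge0$, so Assumption 1.3 holds with $f\equiv1$. Therefore $P(\eta)\in\mathcal C^*(M,r)$.

With $\pi_+(z)=\sum_{k\ge1}\pi_kz^{k-1}$, the stationary equations read

$$
\pi_+(z)\,[zI-\widehat A(z)]=(z-1)\pi_0. \tag{A.5}
$$

Put $p(z)=\pi_+(z)e$. Multiplying (A.5) by $e$ gives $p(z)(z-a(z))=(z-1)\pi_0e$. Together with normalization, this shows that $p$ does not depend on $\eta$. It also shows that $p$ has no zero in $D_1$.

Suppose that $Tv=\lambda v$. Let $\Delta$ denote the change in a quantity when $\eta$ is replaced by another admissible function $\eta+\phi$. Multiplying (A.5) by $v$ and subtracting gives

$$
(z-\alpha\lambda)\,\Delta\pi_+(z)v=(z-1)\,\Delta\pi_0v+p(z)\,\phi(z/\alpha)\,xv. \tag{A.6}
$$

Now assume that $\lambda\notin\{0,1\}$ and $xv\ne0$, and put $\zeta=\alpha\lambda$. Setting $z=\zeta$ in (A.6) yields

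$$
\Delta\pi_0v=\frac{p(\zeta)\,xv}{1-\zeta}\,\phi(\lambda).
$$

Let $k\ge1$, and suppose that $\phi$ vanishes to order at least $k$ at $0$. Divide (A.6) by $z-\zeta$ and compare the coefficients of $z^{k-1}$. We find that $\Delta\pi_kv$ equals $\Delta\pi_0v$ times $1/\zeta$ if $k=1$, and times $(1-\zeta)\zeta^{-k}$ if $k\ge2$. Hence, for every $k\ge0$, there is a constant $C_k\ne0$, independent of $\eta$ and $\phi$, such that

$$
\Delta\pi_kv=C_k\,\phi(\lambda)\qquad\text{whenever }\phi(z)=O(z^{\max(k,1)}). \tag{A.7}
$$

Finally, each sum $\sum_nw_{j,n}A_n$ equals a matrix independent of $\eta$ plus $\ell(\eta)\,ex$. Here $\ell$ is a continuous real linear functional on $H_R$ that does not depend on $T$. All other data in (2.1) are independent of $\eta$.

*Choice of the chain.* Fix a scheme and $\gamma>\rho$. By (A.1), we can choose $R>r$ and $L<L'<\log\gamma$ so that Lemma A.2 applies with $\nu=\mu$.

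Let $V_j$ consist of the functions in $H_R$ that vanish to order at least $j$ at $0$ and are annihilated by all functionals $\ell$ used for $N=1!,2!,\dots,j!$. These subspaces are closed and decreasing. Their codimensions are at most

$$
n_j:=j+\sum_{i=1}^ji!=(1+o(1))\,j!. \tag{A.8}
$$

Since $\mu$ has no atoms, Lemma A.2 gives a point $\lambda\in\Theta_M\setminus\{0,1\}$ and an infinite set $\mathcal J\subset\mathbb N$. After scaling, it also gives functions $\phi_j\in V_j$, $j\in\mathcal J$, with

$$
\|\phi_j\|_R\le\kappa2^{-j},\qquad|\phi_j(\lambda)|=\varepsilon_j:=\kappa2^{-j}\exp(-L'n_j).
$$

Choose a stochastic matrix $T$ with $Tv=\lambda v$ and $v\ne0$. As $\lambda\ne1$, the vector $v$ is not constant. Relabeling the phases of $T$, we may assume that $xv\ne0$.

Assign to each $j\in\mathcal J$ a level $k(j)\le j$ so that every level is assigned infinitely often. We construct

$$
\eta=\sum_{j\in\mathcal J}\omega_j\phi_j,\qquad\omega_j\in\{-1,1\},
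$$

by choosing the signs in order. Every choice gives an admissible $\eta$.

Let $\eta_{<j}$ be the sum of the terms before $j$. Since $\eta-\eta_{<j}\in V_j$, the chains $P(\eta)$ and $P(\eta_{<j})$ supply the same data for $N=j!$. Hence the estimate $\widehat\pi^{(j!)}$ is determined before $\omega_j$ is chosen. With $k=k(j)$, one of the two signs satisfies

$$
\big|\{\pi_k(\eta_{<j})-\widehat\pi^{(j!)}_k\}v+\omega_jC_k\phi_j(\lambda)\big|\ge|C_k|\,\varepsilon_j,
$$

and we choose that sign. Applying (A.7) to $\phi=\eta-\eta_{<j}$, we obtain, for all large $j\in\mathcal J$,

$$
\big|\{\pi_k(\eta)-\widehat\pi^{(j!)}_k\}v\big|\ge|C_k|\Big(\varepsilon_j-\sum_{i>j}\varepsilon_i\Big)\ge\frac{|C_k|\,\varepsilon_j}2.
$$

By (A.8) and $L'<\log\gamma$, we have $\gamma^{j!}\varepsilon_j\to\infty$. Every level occurs infinitely often, so part (ii) follows. ∎

## Appendix B. Proof of Theorem 2.2

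Write $\delta=\log r$ and $\rho=\rho_M(r)$. The symbol $\asymp$ denotes equality up to positive absolute factors. We first assume that $M\ge4$.

Write the boundary point of $\Theta_M$ with argument $\theta$ as $\exp(-D(\theta)+\mathrm i\theta)$. Let $\Omega$ be the set of arguments of the roots of unity of order at most $M$. It divides the circle into arcs whose endpoints correspond to consecutive Farey fractions of order $M$. If the denominators of the endpoints are $q<q'$, then $q+q'>M$ and the arc has length $2\pi/(qq')$.

We use the following form of the Karpelevič theorem. It is [11, Theorem 1.2], rewritten with the identities in [11, Lemma 2.3]. For $q=1$, it is the equation of the chord from $1$ to $\exp(2\pi\mathrm i/M)$ or its conjugate.

**Proposition B.1** ([11]). *Let $\theta$ lie in such an arc, at a fraction $t\in(0,1)$ of its length from the endpoint with denominator $q$. Put*

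$$
d=\lfloor M/q\rfloor,\qquad a=\frac{2\pi t}{q'},\qquad b=\frac{2\pi(1-t)}{qd}.
$$

*Then $D=D(\theta)$ satisfies*

$$
\exp(-Dq'/d)\sin a+\exp(-Dq)\sin b=\sin(a+b). \tag{B.1}
$$

*The distance from the unit circle.* We claim that

$$
D(\theta)\asymp\frac{\operatorname{dist}(\theta,\Omega)}M. \tag{B.2}
$$

A finer asymptotic formula is given in [12]; we derive the bounds needed here.

Both $q'$ and $qd$ are integers in $(M/2,M]$. Hence $a+b\le2\pi/3$ and $q/2<q'/d<2q$. Dividing (B.1) by $\sin a+\sin b$ shows that a weighted average of its two exponentials equals

$$
\frac{\cos((a+b)/2)}{\cos((a-b)/2)}\ge\frac12.
$$

Thus $Dq\le2\log2$. One minus either exponential is therefore $\asymp Dq$, and so

$$
Dq\asymp1-\frac{\cos((a+b)/2)}{\cos((a-b)/2)}=\frac{2\sin(a/2)\sin(b/2)}{\cos((a-b)/2)}\asymp ab\asymp\frac{t(1-t)}{M^2}.
$$

Since $\operatorname{dist}(\theta,\Omega)=2\pi\min(t,1-t)/(qq')$ and $q'\asymp M$, this proves (B.2).

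*The modulus.* The function $U=1-\log|\psi|/\log\rho$ has Dirichlet integral $2\pi/\log\rho$. By the Dirichlet principle, this is at most the Dirichlet integral of any Lipschitz function equal to $1$ on $\Theta_M$ and to $0$ on $|z|=r$.

Use the conformal coordinates $z=\exp(y+\mathrm i\theta)$. On each segment $-D(\theta)<y<\delta$, the function $U$ changes by $1$. The Cauchy–Schwarz inequality gives

$$
\frac{2\pi}{\log\rho}\ge\int_0^{2\pi}\frac{d\theta}{\delta+D(\theta)}. \tag{B.3}
$$

For the reverse bound, choose an absolute constant $c_0\in(0,1]$ such that $D_-(\theta):=c_0\operatorname{dist}(\theta,\Omega)/M\le D(\theta)$. Consider the test function

$$
\min\Big\{1,\frac{\delta-y}{\delta+D_-(\theta)}\Big\}.
$$

Since $|D_-'|\le1$, its squared gradient is at most $2(\delta+D_-)^{-2}$ for $-D_-<y<\delta$, and it is constant for $y<-D_-$. Hence

$$
\frac{2\pi}{\log\rho}\le2\int_0^{2\pi}\frac{d\theta}{\delta+D_-(\theta)}.
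$$

Let $l_1,\dots,l_n$ be the lengths of the arcs. Combining the two bounds with (B.2), we obtain

$$
\frac1{\log\rho}\asymp\int_0^{2\pi}\frac{d\theta}{\delta+\operatorname{dist}(\theta,\Omega)/M}=2M\sum_{i=1}^n\log\Big(1+\frac{l_i}{2M\delta}\Big). \tag{B.4}
$$

The number of arcs is $n=\sum_{q\le M}\varphi(q)\asymp M^2$, where $\varphi$ is Euler's function. Also, $l_i\ge2\pi/M^2$ and $\sum_il_i=2\pi$. By the first of these facts and by Jensen's inequality, the right-hand side of (B.4) lies between

$$
2Mn\log\Big(1+\frac\pi{M^3\delta}\Big)\quad\text{and}\quad2Mn\log\Big(1+\frac\pi{Mn\delta}\Big).
$$

Both are $\asymp M^3\log(1+1/\tau)$, which proves (2.3).

Next, at most $2q$ arcs have smaller denominator $q$. Each has length at most $4\pi/(qM)$, and $D\le C_1/(qM^2)$ on it for an absolute constant $C_1$. Using (B.3) and $D/(\delta+D)\le\sqrt{D/\delta}$, we get

$$
1-\frac\delta{\log\rho}\le\frac1{2\pi}\int_0^{2\pi}\sqrt{\frac{D(\theta)}\delta}\,d\theta\le\frac4M\sum_{q=1}^M\sqrt{\frac{C_1}{qM^2\delta}}\le\frac{8\sqrt{C_1}}{\sqrt\tau}.
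$$

Together with $\rho>r$, this proves (2.4).

It remains to treat $M=2$ and $M=3$. The inclusions $\Theta_2\subset\Theta_3\subset\Theta_4$ give $\rho_4(r)\le\rho_M(r)\le\rho_2(r)$. By continuity and the two asymptotic formulas in Corollary 2.1,

$$
\frac1{\log\rho_2(r)}\asymp\log\Big(1+\frac1\delta\Big),\qquad\log\rho_2(r)\le\delta+C_2
$$

for an absolute constant $C_2$. The first relation and the case $M=4$ give (2.3). The second gives $1-\delta/\log\rho\le\min(1,C_2/\delta)\le\sqrt{C_2/\delta}$, and hence (2.4). ∎

## Appendix C. Proof of Theorem 2.3

It suffices to consider adaptive schemes. Choose $R\in(r,\gamma)$ and use the family (A.4) with $T=eu$. Take $v=x^\top$, so that $Tv=0$ and $xv=2$. Setting $z=0$ in (A.6) gives $\Delta\pi_0v=0$. Therefore

$$
\Delta\pi_+(\alpha w)v=\frac{2p(\alpha w)}{\alpha w}\,\phi(w),\qquad|w|=1. \tag{C.1}
$$

The factor multiplying $\phi(w)$ has modulus at least some $c_1>0$, uniformly in $w$. The functional

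$$
\Lambda_w(y)=\sum_{k\ge1}(\alpha w)^{k-1}y_kv
$$

satisfies $|\Lambda_w(y)|\le\|y\|$, and the left-hand side of (C.1) is $\Lambda_w(\Delta\pi)$.

We construct $\eta=\sum_{j\ge1}\omega_j\phi_j$ inductively. At stage $j$, run the scheme with $N=j!$ on $P(\eta_{<j})$ and record the functionals $\ell$ that it uses. Let $V_j$ consist of the functions in $H_R$ that vanish at $0$ and are annihilated by all functionals recorded so far. Its codimension is at most the number $n_j$ in (A.8).

Hence $V_j$ contains a nonzero polynomial $\phi_j$ of degree at most $n_j$. Normalize it so that

$$
\max_{|w|=1}|\phi_j(w)|=\varepsilon_j:=\kappa2^{-j}R^{-n_j},
$$

and let $w_j$ be a point where the maximum is attained. The maximum principle, applied to $z^{n_j}\phi_j(1/z)$, gives $\|\phi_j\|_R\le\kappa2^{-j}$. Thus $\eta$ is admissible for any choice of signs.

Since $\eta-\eta_{<j}\in V_j$, induction on the successive sums shows that the run on $P(\eta)$ uses the same weights and receives the same data as the run on $P(\eta_{<j})$. The output $\widehat\pi^{(j!)}$ is therefore determined before $\omega_j$ is chosen.

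If this output is not summable, its error is infinite and either sign will do. Otherwise, choose $\omega_j$ as in Appendix A.2, using the functional $\Lambda_{w_j}$ and (C.1). For all large $j$, this gives

$$
\|\widehat\pi^{(j!)}-\pi(\eta)\|\ge c_1\Big(\varepsilon_j-\sum_{i>j}\varepsilon_i\Big)\ge\frac{c_1\varepsilon_j}2.
$$

Since $R<\gamma$, (A.8) implies that $\gamma^{j!}\varepsilon_j\to\infty$. ∎
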